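# Locked onto the Wrong Defense: Exact Regret of Reward-Weighted Online Adaptation in Robust RL

Claude

*Autonomous unpublished manuscript*

## Abstract

The PROTECTED framework of Liu et al. (2024) defends against state-adversarial attacks by pre-training $K$ policies and reweighting them at test time. Its update exponentiates importance-weighted rewards, with a constant learning rate $\eta$ and no forced exploration, and is stated to have regret $O(\sqrt{TK\log K})$. We show that no learning rate achieves this, and we find the true guarantees with their leading constants. Consider first any static attacker under which the policies have mean returns $\mu_1>\mu_2\ge\dots\ge\mu_K>0$. As $\eta\to0$, the victim locks onto the suboptimal policy $j$ forever with probability $(1+o(1))\mu_j/(2\mu_1\log(1/\eta))$. We derive an asymptotic formula for the regret, which shows that the best learning rate gives $\Theta(T/\log T)$ on every such instance. Against changing attackers, with returns scaled to $[0,1]$, the optimally tuned worst-case regret is $(1+o(1))T\log K/\log T$, uniformly for $2\le K\le T/\log^6T$. The update is also on-policy natural policy gradient without a baseline, which was known to fail with positive probability. Our first result gives the exact rate of that failure. The standard loss-based update is not affected by these lower bounds.

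## 1 Introduction

A policy trained for the strongest observation attack can be needlessly cautious when the attack is weak or absent. Liu et al. (2024) address this with a two-phase framework. Training produces a finite class $\tilde\Pi$ of non-dominated policies. At test time, their Algorithm 1 samples a policy from $\tilde\Pi$ in each episode and raises its weight according to the observed return. All their regret upper bounds rest on one statement: with returns scaled to $[0,1]$, this algorithm has expected regret at most $2\sqrt{TK\log K}$ relative to $\tilde\Pi$, where $K=|\tilde\Pi|$.

The classical analyses of EXP3 cover two updates. One estimates rewards and adds uniform exploration (Auer et al., 2002). The other estimates losses and needs no added exploration (Bubeck & Cesa-Bianchi, 2012). Algorithm 1 estimates rewards and adds no exploration, so neither analysis applies.

This update is known to settle on a wrong choice with positive probability (Chung et al., 2021; Mei et al., 2021). That fact alone does not rule out a good regret bound. The failure event in those proofs has probability exponentially small in $1/\eta$, and $\eta$ may shrink with $T$. We therefore ask:

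> *What is the best guarantee that reward-weighted adaptation can have, when its learning rate is tuned as well as possible?*

Our contributions are as follows.

▷ **(1) Static attackers.** For every fixed instance with a unique best policy and positive mean returns, the probability of a permanent mistake decays only as $1/\log(1/\eta)$. We find its leading constant, and the leading term of the regret whenever $\eta\to0$ and $\eta T\to\infty$. Even a learning rate tuned to the instance gives regret $(C^\star+o(1))T/\log T$, with an explicit $C^\star>0$.

▷ **(2) Dynamic attackers.** For $2\le K\le T/\log^6T$, the best worst-case regret is $(1+o(1))T\log K/\log T$. The lower bound uses an attacker that is active during a single interval, fixed in advance.

▷ **(3) Optimal attacks.** Suppose $\eta\to0$ and $\eta T/\log T\to\infty$, which includes the usual tuning. Then a victim with a fixed class of non-dominated policies is asymptotically only as robust as the least robust policy in the class.

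Replacing rewards by losses restores the square-root bound (Remark 4.5). Our results measure how much depends on that choice.

## 2 Related works

**Adaptive defenses and policy portfolios.** We use the state-adversarial model of Zhang et al. (2020), in the form adopted by Liu et al. (2024). Small sets of pre-trained policies have since been studied for uncertain MDPs (Engelen et al., 2026; Lutz et al., 2026). Those works concentrate on constructing and certifying the set. We study the rule that selects from it.

**Exponential weights with bandit feedback.** Auer et al. (2002) use uniform exploration to keep their reward estimates bounded. Neu (2015) shows that biased loss estimates give high-probability bounds without it. It is folklore that the reward-based update without exploration can be defeated by starving an arm and rewarding it later. We use this idea for large learning rates in Theorem 4.4, and again in Theorem 4.6. It does not apply to static attackers, and the constant in Theorem 4.4 needs a different attack. Our upper bound adds a stopping argument to the standard potential analysis.

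**Committal behavior of policy gradients.** On a bandit, the update we study is softmax natural policy gradient with on-policy importance sampling. Chung et al. (2021) and Mei et al. (2021) are the closest earlier works. They prove that it converges to a suboptimal arm with positive probability, by considering the event that this arm is drawn in every round. Mei et al. (2022) study how a value baseline removes the problem. We show that, for small $\eta$, almost all failures occur in a different way: the victim first concentrates on the best policy and then loses it in a single episode.

A useful comparison is the two-armed linear reward–inaction scheme, which has the same mean dynamics. Its error probability is exponentially small in the inverse step size (Norman, 1968). To our knowledge, the logarithmic law and the regret formulas below are new.

## 3 Preliminaries

**MDP and attacker model.** A victim acts for $H$ steps in a finite MDP with rewards in $[0,1]$. In state $s$, an attacker shows it an observation from an allowed set $\mathcal B(s)$. The attacker class $\mathcal V$ consists of mixtures of deterministic perturbation rules, sampled anew in each episode.

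We divide all returns by $H$, which amounts to rescaling $\eta$. Thus the expected return $J(\pi,\nu)$ of policy $\pi$ against attacker $\nu$ lies in $[0,1]$. Logarithms are natural.

**Policy class and regret.** Let $\tilde\Pi=\{\pi_1,\dots,\pi_K\}$ with $K\ge2$. A member of $\tilde\Pi$ is *non-dominated* if no mixture of the other members does at least as well against every attacker.

In episode $t=0,\dots,T-1$, the attacker chooses $\nu^t$ without seeing the victim's current draw $I_t\in[K]$. The victim runs $\pi_{I_t}$ and observes its return $R_t\in[0,1]$. We define
$$
\operatorname{Regret}(T)=\max_{i\in[K]}\sum_{t<T}\big(J(\pi_i,\nu^t)-J(\pi_{I_t},\nu^t)\big).
$$
Lower bounds on this quantity also hold for regret against all policies.

**Reward-weighted adaptation.** Algorithm 1 of Liu et al. (2024) starts from $\theta_i(0)=0$ and sets
$$
W(t)=\sum_i e^{\theta_i(t)},\qquad p_i(t)=\frac{e^{\theta_i(t)}}{W(t)},\qquad I_t\sim p(t),
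$$
$$
\theta_i(t+1)=\theta_i(t)+\frac{\eta R_t}{p_i(t)}\,\mathbf 1\{I_t=i\}.\tag{1}
$$
The rate $\eta>0$ is constant during a run but may depend on $T$. Since returns are nonnegative, $p_i$ can increase only when policy $i$ is drawn.

## 4 The limits of reward-weighted adaptation

### 4.1 Adaptation against static attackers

We begin with an attacker that never changes. This includes the case of no attack.

**Definition 4.1 (Static instance).** A static instance has $\nu^t=\nu$ for all $t$, and its means $\mu_i=J(\pi_i,\nu)$ satisfy $\mu_1>\mu_2\ge\dots\ge\mu_K>0$. Write $\Delta_j=\mu_1-\mu_j$. Let $\mathcal L_j$ be the event that $I_t=j$ for all sufficiently large $t$, when (1) is run forever.

The regret is described by the function
$$
\psi(z)=\begin{cases}0,&0\le z\le1,\\ \log z,&1\le z\le2,\\ \log2+(z-2)/2,&z\ge2.\end{cases}
$$

**Theorem 4.2.** *Fix a static instance and let $L=\log(1/\eta)$. As $\eta\to0$, for every $j\ge2$,*
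$$
\mathbb P(\mathcal L_j)=(1+o(1))\,\frac{\mu_j}{2\mu_1L}.\tag{2}
$$
*If also $\eta T\to\infty$, then*
$$
\mathbb E[\operatorname{Regret}(T)]=\frac{1+o(1)}{\eta}\Bigg[\log K+\sum_{j\ge2}\frac{\mu_j}{\mu_1}\,\psi\Big(\frac{\eta T\Delta_j}{L}\Big)\Bigg].\tag{3}
$$

**Implications.** The term $\log K/\eta$ is the usual cost of learning which policy is best. The other terms are incurred after that policy has been found.

Near episode $L/(\eta\Delta_j)$, the probability of policy $j$ falls below $\eta$, and usually the policy is soon drawn for the last time. However, with probability about $\mu_j/(a\mu_1L)$, it is drawn so late that its log-weight jumps by more than $aL$. A jump of $L$ brings it level with the best policy. A jump of $2L$ pushes the best policy below probability $\eta$, and after a larger jump the best policy is unlikely ever to be drawn again. These two thresholds are the breakpoints of $\psi$, and the second explains the factor $2$ in (2).

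Lowering $\eta$ thus slows learning in proportion to $1/\eta$ while reducing the risk only logarithmically. The best compromise is as follows.

**Corollary 4.3.** *For every fixed static instance, as $T\to\infty$,*
$$
\inf_{\eta>0}\mathbb E[\operatorname{Regret}(T)]=(C^\star+o(1))\frac{T}{\log T},
$$
*where*
$$
C^\star=\inf_{c>0}\frac1c\Bigg[\log K+\sum_{j\ge2}\frac{\mu_j}{\mu_1}\psi(c\Delta_j)\Bigg]\in(0,\ \Delta_K\log K].
$$

For large $T$, the square-root bound therefore fails on every static instance, whatever the learning rate. So does every bound $O(T^\alpha)$ with $\alpha<1$.

### 4.2 Adaptation against dynamic attackers

We now let the attacker change and let $K$ grow with $T$. Define $\mathcal R_\eta(K,T)$ as the supremum of the expected regret over all MDPs, classes of $K$ policies, and attackers.

**Theorem 4.4.** *As $T\to\infty$, uniformly for $2\le K\le T/\log^6T$,*
$$
\inf_{\eta>0}\mathcal R_\eta(K,T)=(1+o(1))\,\frac{T\log K}{\log T}.
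$$
*The upper bound is attained by $\eta=(\log T-4\log\log T)/T$, and holds for attackers that react to past episodes. The lower bound holds for an attacker that is active only during one interval of episodes, chosen in advance from $\eta$, $K$ and $T$.*

**Implications.** With $K=T^\kappa$ policies and fixed $\kappa\in(0,1)$, the best guaranteed average regret tends to exactly $\kappa$. Equivalently, average regret $\kappa$ takes about $K^{1/\kappa}$ episodes. The square-root bound would predict order $K\log K/\kappa^2$.

The attack waits until the victim has nearly discarded its bad policies. It then rewards those policies for a short time, so that a single rare draw hands one of them almost all the weight.

**Remark 4.5 (Baselines and the repair).** Suppose $R_t$ in (1) is replaced by $R_t-b$. For $b=1$ this is loss-based EXP3. With $\eta=\sqrt{2\log K/(TK)}$, its expected regret against any fixed attacker sequence is at most $\sqrt{2TK\log K}$ (Bubeck & Cesa-Bianchi, 2012, Theorem 3.1).

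No constant $b\in[0,1)$ suffices in the worst case. Changing the returns in our construction from $\{0,1\}$ to $\{b,1\}$ gives update (1) with rate $(1-b)\eta$. Hence the lower bound of Theorem 4.4 persists, multiplied by $1-b$.

### 4.3 How much robustness does the adaptive victim keep?

Liu et al. (2024, §4.3) formulate the optimal attack on the adaptive victim as $\min_\nu\max_{\pi\in\tilde\Pi}J(\pi,\nu)$. This is the correct long-run value against a no-regret victim. Against (1), the inner maximum becomes a minimum.

**Theorem 4.6.** *Fix an MDP and a class $\tilde\Pi$ whose members are all non-dominated. Let $T\to\infty$ with $\eta\to0$ and $\eta T/\log T\to\infty$. Then*
$$
\inf_{\nu^0,\dots,\nu^{T-1}}\ \frac1T\,\mathbb E\sum_{t<T}R_t\ \longrightarrow\ \min_{\nu\in\mathcal V}\ \min_{\pi\in\tilde\Pi}J(\pi,\nu).
$$
*An attacker that switches once, at a predetermined time, attains the limit.*

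Non-domination guarantees that each policy is uniquely best against some attacker. That attacker can serve as bait. Once the victim has committed to the policy, the attacker switches to the policy's worst case.

## 5 A worked example

Take the one-step MDP that Liu et al. (2024) use in their lower bound on $|\tilde\Pi|$. The state is a fair bit, and the victim earns $1$ for naming it. The attacker may alter the observed bit.

Let $\pi_1$ repeat the observation and let $\pi_2$ reverse it. Their values sum to $1$ against every attacker, and the two constant policies earn $1/2$. So $\{\pi_1,\pi_2\}$ contains an optimal response to every attacker, and training leaves no optimality gap.

Suppose the attacker flips the bit with probability $1/4$. Then $(\mu_1,\mu_2)=(3/4,1/4)$, and substituting $z=c/2$ in Corollary 4.3 gives
$$
C^\star=\frac12\inf_{z>0}\frac{\log2+\psi(z)/3}{z}=\frac1{12}.
$$
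Our results give the following leading terms.

| Quantity | Leading term |
|---|---|
| Probability of locking onto $\pi_2$ | $1/(6\log(1/\eta))$ |
| Regret with $\eta=\Theta(T^{-1/2})$ | $T/(6\log T)$ |
| Regret with the best $\eta$ | $T/(12\log T)$ |

If the attacker may switch once and $\eta=\Theta(T^{-1/2})$, Theorem 4.6 shows that it can drive the average return to $0$. A victim that guesses blindly earns $1/2$.

## 6 Concluding remarks and limitations

We have determined, to leading order, the best regret of reward-weighted adaptation, both on each static instance and in the worst case. For fixed $K$, both are of order $T/\log T$.

The results are asymptotic and concern Algorithm 1 as printed, with a learning rate that is constant within a run. We make no claim about the implementation or the experiments of Liu et al. (2024). Their guarantees on the optimality gap of the trained class are unaffected. The analogues of Theorem 4.2 for decreasing learning rates, and for baselines that make some increments negative, remain open.

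# Appendix

## A Theoretical analysis

### A.1 Supporting lemmas

Fix a static instance. Throughout this subsection $\eta$ is sufficiently small. Implied constants may depend on the instance and on parameters declared fixed, but not on $\eta$ or $T$. The process $p(t)$ is a Markov chain, and some lemmas start it from a nonuniform state. Put
$$
A=L^{2/3},\qquad \Delta=\Delta_2,\qquad x_j=\theta_j-\theta_1,\qquad g(t)=\sum_j p_j(t)\Delta_j.
$$
Then $\mathbb E[\operatorname{Regret}(T)]=\mathbb E\sum_{t<T}g(t)$.

Call policy $i$ *dormant* when $p_i\le\eta/A$. A *wake-up* is a draw of a dormant policy. Let $\tau$ be the time of the first wake-up. If $\tau<\infty$, its *size* is
$$
X=\frac{\eta R_\tau}{L\,p_{I_\tau}(\tau)}.
$$

The *tame chain* follows (1), except that it makes no update after drawing a dormant policy. We couple it with the real chain so that their states agree through time $\tau$.

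In the tame chain, every increment is at most $A$, and a dormant policy stays dormant. Let $\sigma_i$ be the time at which policy $i$ becomes dormant in this chain. Then
$$
M_i(t)=\theta_i(t)-\theta_i(0)-\eta\mu_i\min(t,\sigma_i)
$$
is a martingale. Its conditional variance per step is at most $\eta^2/p_i\le\eta A$ before $\sigma_i$, and zero afterwards. Doob's inequality gives
$$
\mathbb P\Big(\max_i\max_{t\le n}|M_i(t)|>u\Big)\le\frac{Kn\eta A}{u^2}.\tag{4}
$$
As long as policy 1 is not dormant, the tame chain also satisfies
$$
x_j(t)\le x_j(0)-\eta\Delta_jt+M_j(t)-M_1(t),\quad\text{with equality for }t\le\sigma_j.\tag{5}
$$

**Lemma A.1 (Extinction).** *Start the real chain from any state, and let $N_j$ be the first time that $j$ is drawn. Then*
$$
\mathbb P(N_j=t)\le p_j(0)(1-\eta\mu_K/2)^t,\qquad \mathbb P(N_j<\infty)\le\frac{2p_j(0)}{\eta\mu_K}.
$$
*Moreover, $\mathbb P(\tau<\infty)=O(1/A)$, uniformly in the starting state.*

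*Proof.* Write $p=p_{I_t}(t)$. Then
$$
W(t+1)/W(t)=1+p\,(e^{\eta R_t/p}-1)\ge1+\eta R_t.
$$
Hence $Y_t=p_j(t)\mathbf 1\{N_j\ge t\}$ satisfies $Y_{t+1}\le Y_t(1-\eta R_t/2)$. The conditional mean of $R_t$ is at least $\mu_K$, and $\mathbb P(N_j=t)=\mathbb EY_t$. This proves the first bound, and summing it gives the second. For the last claim, apply the second bound to each policy at the first time it is dormant. ∎

The next lemma uses an exponential drift argument in the style of Hajek (1982).

**Lemma A.2 (Barrier).** *Fix $\epsilon\in(0,1/3)$. Start the tame chain from a state with $b:=\max_{i\in[K]}x_i(0)\le(1-3\epsilon)L$, and set*
$$
B(t)=\max\{b+1-\eta\Delta t/2,\ -\sqrt L\}.
$$
*With probability $1-O(L^{-2})$, all of the following hold:*

- *$x_j(t)\le B(t)$ for all $j\ge2$ and all $t\ge0$;*
- *policy 1 is never dormant;*
- *every other policy eventually becomes dormant.*

*Proof.* Note that $b\ge x_1(0)=0$. Let $\rho$ be the first time that $x_j>B$ for some $j\ge2$. For $t<\rho$,
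$$
p_1(t)\ge e^{-b-1}/K\ge\eta^{1-3\epsilon}/(eK)\ge\eta^{1-\epsilon},
$$
so policy 1 is not dormant. Set $\lambda=2L$ and $Z_j(t)=e^{\lambda(x_j(t)-B(t))}$. Consider a step with $t<\rho$.

Suppose $p_j(t)\ge\eta^{1-\epsilon}$. The increment $\xi$ of $x_j$ satisfies $|\xi|\le\eta^\epsilon$. Its conditional mean is $-\eta\Delta_j$, and its conditional second moment is at most $2\eta^{1+\epsilon}$. Therefore
$$
\mathbb E_t\,e^{\lambda\xi}\le1-\lambda\eta\Delta+2\lambda^2\eta^{1+\epsilon}\le e^{-\lambda\eta\Delta/2}.
$$
Since $B$ falls by at most $\eta\Delta/2$ per step, $\mathbb E_tZ_j(t+1)\le Z_j(t)$.

Suppose instead that $p_j(t)<\eta^{1-\epsilon}$. Then
$$
x_j(t+1)\le\log\frac{p_j(t)}{p_1(t)}+A\le-2\epsilon L+\log(eK)+A\le-\sqrt L-1,
$$
so $Z_j(t+1)\le e^{-\lambda}$.

Since also $Z_j(0)\le e^{-\lambda}$, the two cases give $\mathbb EZ_j(\min(n,\rho))\le(n+1)e^{-\lambda}$. For $n=\lceil L^3/\eta\rceil$, Markov's inequality yields $\mathbb P(\rho\le n)=O(\eta L^3)$.

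Now apply (4) with $u=\eta\Delta n/4$. The exceptional probability is $O(A/L^3)=O(L^{-2})$. Outside the two exceptional events, (5) gives $x_j(n)\le L-\Delta L^3/2$ for every $j\ge2$. All these policies are then dormant and have $x_j\le-\sqrt L$. In the tame chain, their $x_j$ never increase again. ∎

Below the barrier, $g(t)\le Ke^{B(t)}$. Lemmas A.1 and A.2 therefore show that the real chain, started from any state with $b\le1$, satisfies
$$
\mathbb P(\mathcal L_1^c)=O(1/A),\qquad \mathbb E\sum_{t<T}g(t)=O(1/\eta+T/A).\tag{6}
$$

**Lemma A.3 (Typical path).** *Start the tame chain from $\theta=0$. There is an event $G$ of probability $1-O(L^{-2})$ on which the conclusions of Lemma A.2 hold with $b=0$, and on which*
$$
|\theta_i(t)-\eta\mu_it|\le\eta^{1/8}\tag{7}
$$
*holds for all $i$ when $t\le L/(4\eta)$, and for $i=1$ when $t\le L^2/\eta$. There is also an event $G'\subseteq G$ of probability $1-o(1)$ on which $\eta\Delta_j\sigma_j=L+O(L^{0.9})$ for all $j\ge2$.*

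*Proof.* Stop the chain when (7) first fails. Before this time, and for $t\le L/(4\eta)$, every $p_i$ is at least $\eta^{1/4}/(e^2K)$. So no policy is dormant, and each stopped martingale has total variance $O(L\eta^{3/4})$. By Chebyshev's inequality, (7) fails in this range with probability $O(L\eta^{1/2})$.

Before the barrier is crossed, $p_1\ge1/(eK)$. So $M_1$, stopped at the crossing, has variance $O(L^2\eta)$ at time $L^2/\eta$. Doob's inequality gives (7) for $i=1$, except with probability $O(L^2\eta^{3/4})$ or after a crossing.

For $G'$, apply (4) with $n=\lceil3L/(\eta\Delta)\rceil$ and $u=L^{0.9}$. The exceptional probability is $O(L^{5/3-1.8})=o(1)$. Outside it, on $G$, equation (5) gives
$$
\log p_j(t)=-\eta\Delta_jt+O(L^{0.9})\qquad\text{for }t\le\min(n,\sigma_j).
$$
Dormancy means $\log p_j\le-L-\log A$, so $\sigma_j<n$. Evaluating the display at $\sigma_j-1$ and at $\sigma_j$ proves the claim. ∎

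Call a first wake-up of policy $j\ge2$ at time $t$ *regular* if
$$
|\eta\Delta_jt-L|\le L^{0.95},\qquad p_j(t)\ge\eta/L^2,\qquad x_i(t)\le-\sqrt L\ \text{ for all }i\ge2.\tag{8}
$$

**Lemma A.4 (Law of the first wake-up).** *Start the real chain from $\theta=0$. For fixed $a>0$ and $j\ge2$,*
$$
L\cdot\mathbb P(\tau<\infty,\ I_\tau=j,\ X>a)\longrightarrow\frac{\mu_j}{a\mu_1}.
$$
*The limit is unchanged if the wake-up is also required to be regular.*

*Proof.* Let $F(u)$ be the probability that a return of policy $j$ exceeds $u$. Then $F(u)=0$ for $u\ge1$, and $\int_0^1F=\mu_j$.

Let $\varsigma$ be the first time that $p_j\le\eta/(aL)$. A wake-up of $j$ with $X>a$ cannot occur before $\varsigma$. From $\varsigma$ on, policy $j$ is dormant until it is drawn. Conditioning on the history at each time shows that the probability in the lemma equals
$$
\mathbb E\sum_{t\ge\varsigma}\mathbf 1\{\tau\ge t\}\;p_j(t)\,F\big(aLp_j(t)/\eta\big).\tag{9}
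$$

Fix $C>0$ and split the sum at $\varsigma+C/\eta$. By Lemma A.1, restarted at $\varsigma$, the later terms have total expectation at most
$$
\frac{2e^{-C\mu_K/2}}{a\mu_KL}.
$$
Let $S_C$ be the sum of the earlier terms. Each is at most $\eta/(aL)$, so $LS_C\le(C+1)/a$ always.

Consider the event $G'\cap\{\tau=\infty\}$, which has probability $1-o(1)$. On it the real and tame chains coincide. The coordinate $\theta_j$ is constant from time $\sigma_j-1$ on, because a draw of $j$ cannot lower $p_j$ and so cannot make $j$ dormant. At these times the barrier gives $p_1=1-O(e^{-\sqrt L})$. Using $p_j=p_1e^{\theta_j-\theta_1}$ and (7), we obtain
$$
p_j(t')/p_j(t)=(1+o(1))\,e^{-\eta\mu_1(t'-t)}
$$
uniformly for $t,t'\in[\sigma_j-1,\ L^2/\eta]$.

So $p_j$ crosses the levels $\eta/A$ and $\eta/(aL)$ with relative overshoot $o(1)$, and $\varsigma=\sigma_j+O((\log L)/\eta)$. Uniformly for $0\le s\le C/\eta$,
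$$
p_j(\varsigma+s)=(1+o(1))\,\frac{\eta}{aL}\,e^{-\eta\mu_1s}.
$$
Since $F$ is bounded and monotone, the Riemann sums converge on this event:
$$
LS_C\longrightarrow\frac1a\int_0^Ce^{-\mu_1v}F(e^{-\mu_1v})\,dv=\frac1{a\mu_1}\int_{e^{-\mu_1C}}^1F(u)\,du.
$$
By bounded convergence, $L\,\mathbb ES_C$ has the same limit. Letting $C\to\infty$ proves the first claim.

For the second claim, insert the indicator of (8) into (9). It is determined by the history at time $t$. On $G'\cap\{\tau=\infty\}$ it equals $1$ for every term of $S_C$, so the same calculation applies. ∎

**Lemma A.5 (After the wake-up).** *Fix $\epsilon\in(0,1/4)$. Condition on a history that ends with a regular first wake-up of policy $j$ of size $X$, and restart the clock after its update. Uniformly over such histories, the following hold with probability $1-o(1)$.*

*(i) If $X>2+\epsilon$, only policy $j$ is ever drawn.*

*(ii) If $X\le2-4\epsilon$, then $\mathcal L_1$ occurs, and for all $s\ge0$,*
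$$
\sum_{t<s}g(t)=\min\{\Delta_js,\ (X-1)_+L/\eta\}+O\big(L^{0.9}/\eta+se^{-\sqrt L}\big).
$$

*Proof.* By (8) and dormancy, the new state has $x_j(0)=(X-1)L+O(\log L)$. It also has $x_i(0)\le-\sqrt L$ for $i\notin\{1,j\}$.

(i) Here $1-p_j(0)\le Ke^{-x_j(0)}\le\eta^{1+\epsilon/2}$. Apply Lemma A.1 to each of the other policies.

(ii) The hypothesis of Lemma A.2 holds. Let $n=\lceil3L/(\eta\Delta)\rceil$. With probability $1-o(1)$, there is no further wake-up, the conclusions of Lemma A.2 hold, and $|M_i(t)|\le L^{0.9}$ for all $i$ and $t\le n$. Work on this event. Then $\mathcal L_1$ occurs, and the barrier gives $g(t)=O(e^{-\sqrt L})$ for $t\ge n$.

For $2L^{0.9}/(\eta\Delta)\le t\le n$, equation (5) has three consequences.

- Every $i\notin\{1,j\}$ has $x_i(t)\le-\sqrt L$.
- If $\eta\Delta_jt\ge x_j(0)+3L^{0.9}$, then $x_j(t)\le-\sqrt L$.
- If $\eta\Delta_jt\le x_j(0)-3L^{0.9}$, then $x_j\ge\sqrt L$ at time $\min(t,\sigma_j)$. At that time $p_j\ge p_1$, so $j$ is not dormant. Hence $t<\sigma_j$ and $x_j(t)\ge\sqrt L$.

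Outside $O(L^{0.9}/\eta)$ episodes, it follows that
$$
g(t)=\Delta_j\mathbf 1\{\eta\Delta_jt\le(X-1)L\}+O(e^{-\sqrt L}).
$$
Summing over $t<s$ proves (ii). ∎

### A.2 Proof of Theorem 4.2

Put $U=1/\eta+T/L$ and $z_j=\eta T\Delta_j/L$. Since $\psi(z)\ge(z-1)_+/2$, the right side of (3) is at least a constant multiple of $U$. It therefore suffices to prove (3) with additive error $o(U)$.

**Up to the first wake-up.** Let $h(v)=\log\sum_ie^{-\Delta_iv}$, where $\Delta_1=0$. This function is convex and decreases from $\log K$ to $0$. On $G$, the tame chain has $g(t)=-(1+o(1))h'(\eta t)$ for $t\le L/(4\eta)$, by (7). Afterwards it has $g(t)=O(e^{-\sqrt L})$. Since $\eta T\to\infty$, its sum over $t<T$ is $\log K/\eta+o(U)$.

The real sum over $t\le\min(\tau,T-1)$ is at most the tame sum, with equality when $\tau=\infty$. Also $\mathbb P(\tau<\infty)=o(1)$ and $T\,\mathbb P(G^c)=o(U)$. Hence
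$$
\mathbb E\sum_{t\le\min(\tau,T-1)}g(t)=\frac{\log K}\eta+o(U).\tag{10}
$$
Furthermore, $\mathcal L_1$ occurs on $G\cap\{\tau=\infty\}$.

**Small wake-ups.** The event that $\tau<\infty$ and $\max_ix_i(\tau)>1$ is contained in $G^c$. It has probability $o(1/L)$ and contributes $o(U)$ to the regret, so we discard it. In the remaining cases $p_1(\tau)\ge1/(eK)$, and so $I_\tau\ne1$.

If $X\le1/2$, the woken policy has $x\le-L/2+\log(eK)<0$ after its update. The new state thus has $b\le1$. By (6) and Lemma A.1, these wake-ups contribute $O(A^{-2})=o(1/L)$ to $\mathbb P(\mathcal L_1^c)$. Their contribution to the regret after $\tau$ is
$$
O\big(1/(\eta A)+T/A^2\big)=o(U).
$$

**Large wake-ups.** Fix a small $\epsilon>0$. Below, the constants in $O(\epsilon)$ do not depend on $\epsilon$. By Lemma A.4, wake-ups with $X>1/2$ have total probability $O(1/L)$. Among them, the irregular ones have probability $o(1/L)$. Those with $2-4\epsilon<X\le2+\epsilon$ have probability $(O(\epsilon)+o(1))/L$. Lemma A.5 applies to all the others. It follows that, for $j\ge2$,
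$$
L\,\mathbb P(\mathcal L_j)=\frac{\mu_j}{2\mu_1}+O(\epsilon)+o(1).
$$
Letting $\epsilon\to0$ proves (2).

For the regret, define
$$
\phi_j(X)=\int_1^{\max(1,z_j)}\mathbf 1\{X>\min(a,2)\}\,da
=\begin{cases}(\min(X,z_j)-1)_+,&X\le2,\\ (z_j-1)_+,&X>2.\end{cases}
$$
After a regular wake-up of $j$, the number $s=(T-\tau-1)_+$ of remaining episodes satisfies $\eta\Delta_js/L=(z_j-1)_++o(1)$. Whenever Lemma A.5 applies, the conditional expected regret after $\tau$ is therefore
$$
(L/\eta)\,\phi_j(X)+o(L/\eta+T).
$$
The error term, multiplied by a probability of $O(1/L)$, is $o(U)$.

On the excluded large wake-ups, both the regret and $(L/\eta)\phi_j(X)$ are at most $T$. They change the expectation by at most $(O(\epsilon)+o(1))U$. On small wake-ups, $\phi_j(X)=0$.

The convergence in Lemma A.4 is uniform for $a\in[1,2]$, because the functions are monotone in $a$ and their limit is continuous. Consequently,
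$$
\frac L\eta\,\mathbb E\big[\phi_j(X);\ \tau<\infty,\ I_\tau=j\big]
=\frac{(1+o(1))\mu_j}{\eta\mu_1}\int_1^{\max(1,z_j)}\frac{da}{\min(a,2)}
=\frac{(1+o(1))\mu_j}{\eta\mu_1}\,\psi(z_j).
$$
Summing over $j\ge2$, adding (10), and letting $\epsilon\to0$ proves (3). ∎

### A.3 Proof of Corollary 4.3

The function whose infimum defines $C^\star$ is continuous and positive. It tends to infinity as $c\to0$, and to $\sum_{j\ge2}\mu_j\Delta_j/(2\mu_1)>0$ as $c\to\infty$. Thus $C^\star>0$. Taking $c=1/\Delta_K$ gives $C^\star\le\Delta_K\log K$.

For the upper bound, fix $c>0$ and use (3) with $\eta=c\log T/T$, for which $L=(1+o(1))\log T$. Then take the infimum over $c$.

For the lower bound, consider any sequence of learning rates. By passing to subsequences, we may assume that one of three cases holds.

*Case 1: $\eta\to0$ and $\eta T\to\infty$.* Set $c=\eta T/L$ in (3). The regret is at least $(1-o(1))C^\star T/L$, and $L\le\log T$.

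*Case 2: $\eta T$ is bounded.* Then $\eta\to0$ and eventually $T\le L/(4\eta)$. On $G$, no policy is dormant during the run, and (7) bounds $p_2$ below by a constant. The regret is $\Omega(T)$.

*Case 3: $\eta\ge\eta_0>0$.* We use the argument of Chung et al. (2021) and Mei et al. (2021). If policy 2 has been drawn in every episode before $t$, then $\theta_2(t)\ge\eta_0\sum_{s<t}R_s$ and $p_2(t)\ge\exp(-Ke^{-\theta_2(t)})$. Let $m=\mathbb Ee^{-\eta_0R}<1$, where $R$ is a return of policy 2. Multiply these bounds over $t$ and apply Jensen's inequality. Policy 2 is drawn in every episode with probability at least $\exp(-K/(1-m))$, so the regret is again $\Omega(T)$. ∎

### A.4 Proof of Theorem 4.4

Write $\ell=\log T$ and $\kappa=\log K/\ell$. All estimates in this subsection are uniform in $K$.

**Upper bound.** Take $\eta T=\ell-4\log\ell$, and put $\beta=\eta e^{\eta T}\le\ell^{-3}$. Write $\mu_{t,i}=J(\pi_i,\nu^t)$.

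Let $S$ be the first time that $W\ge e^{\eta T}$, or $T$ if that is smaller. For $t<S$ we have $p_i(t)\ge1/W(t)\ge e^{-\eta T}$, so every increment in (1) is at most $\beta$. Since $e^y-1\le(1+\beta)y$ on $[0,\beta]$, each such step raises $\log W$ by at most $(1+\beta)\eta R_t$. Hence
$$
\log W(S)\le\log K+\eta\sum_{t<T}R_t+\ell^{-2}.\tag{11}
$$

Let $Q_i=\eta\sum_{t<S}\mu_{t,i}-\theta_i(S)$ and $Q=\max(0,Q_1,\dots,Q_K)$. We claim that
$$
\log W(S)\ge\eta\max_i\sum_{t<T}\mu_{t,i}-Q.\tag{12}
$$
If $W(S)\ge e^{\eta T}$, this holds because every mean is at most $1$. Otherwise $S=T$, and it follows from $\log W(T)\ge\theta_i(T)$.

Before $S$, the increment $y\ge0$ of $\theta_i$ has conditional mean $\eta\mu_{t,i}$ and conditional second moment at most $\beta\eta$. The inequality $e^{-\ell y}\le1-\ell y+\ell^2y^2/2$ then gives
$$
\mathbb Ee^{\ell Q_i}\le e^{\ell^2\beta\eta T/2}\le e^{1/2}.
$$
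By Jensen's inequality, $\mathbb EQ\le(\log(K+1)+1/2)/\ell$. Combining this with (11) and (12) yields
$$
\mathbb E[\operatorname{Regret}(T)]\le(1+O(1/\ell))\,\frac{\log K}{\eta}=(1+o(1))\,\kappa T.
$$

**The instance for the lower bound.** The states are $s_1,\dots,s_K,s_*$. The true state is always $s_1$, and the attacker may display any state. There are two actions, with rewards $1$ and $0$. Policy $i$ takes the rewarding action when it sees $s_i$. If $i\ge2$, it also does so when it sees $s_*$. In all other cases it takes the other action.

Each policy is non-dominated in this class, since policy $i$ alone is rewarded when $s_i$ is displayed. We use only two attackers:

- *Off* displays $s_1$ and gives the deterministic returns $(1,0,\dots,0)$.
- *On* displays $s_*$ and gives the deterministic returns $(0,1,\dots,1)$.

Fix a small $\epsilon>0$ and put $c=\eta T/\ell$. We show that, for large $T$ and every $\eta$, some schedule has expected regret at least $(1-5\epsilon)\kappa T$.

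**Large rates: $c\ge\ell^2$.** Keep the attack off for $n=\lceil T/\ell\rceil$ episodes, and then leave it on.

While the attack is off, only draws of policy 1 change the state. At probability $p_1$, the next such draw takes $1/p_1\le K$ episodes on average and raises $\theta_1$ by $\eta/p_1$. So $\theta_1$ reaches $3\ell$ in expected time at most $3\ell/\eta+K=O(T/\ell^2)$. By Markov's inequality, it does so by time $n$ with probability $1-o(1)$.

The other policies then have total probability at most $KT^{-3}$. With probability $1-o(1)$, none of them is drawn again before time $T$. The victim earns $o(T)$ in expectation, while policy 2 earns $T-n$. The regret is $(1-o(1))T$.

**An estimate for $c<\ell^2$.** Now $\eta K\le\ell^{-3}$. While the attack is off, $\theta_1(t)-\eta t$ is a martingale with conditional variance $\eta^2(K-1)e^{-\theta_1(t)}$ per step. Stop it when its absolute value first exceeds $\ell^{-1/2}$. Its total variance is then at most
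$$
e\,\eta^2K\sum_{t\ge0}e^{-\eta t}\le6\eta K.
$$
So, except with probability $6\ell^{-2}$,
$$
|\theta_1(t)-\eta t|\le\ell^{-1/2}\quad\text{throughout the initial off period.}\tag{13}
$$

Define the concave function
$$
D(v)=\log\frac{K}{1+(K-1)e^{-v}},\qquad D(0)=0.
$$
Under (13), $1-p_1(t)\ge(1-o(1))D'(\eta t)$. An initial off period of length $n$ therefore produces expected regret, relative to policy 1, of at least
$$
(1-o(1))\,D(\eta n)/\eta.\tag{14}
$$

**Small rates: $c\le1+\epsilon$.** Never attack. The ratio $D(v)/v$ is nonincreasing, and $D((1+\epsilon)\ell)\ge\log K-T^{-\epsilon}$. By (14) with $n=T$, the regret is at least $(1-o(1))\kappa T/(1+\epsilon)$.

**Intermediate rates: $1+\epsilon<c<\ell^2$.** Set
$$
n_1=\big\lceil\eta^{-1}\log(4\ell/\eta)\big\rceil,\qquad n_2=\lceil\epsilon(T-n_1)\rceil.
$$
Keep the attack off for $n_1$ episodes, on for $n_2$ episodes, and off for the rest. We compare the victim with policy 1.

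Since $4T/\ell^2\le4\ell/\eta\le4T$, we have
$$
T-n_1\ge(1-o(1))(1-1/c)T,\qquad D(\eta n_1)=\log K-o(1).
$$
By (14), the first period contributes at least $(1-o(1))\kappa T/c$.

Under (13), each policy $j\ge2$ has probability $(1+o(1))\eta/(4\ell)$ at time $n_1$. During the attack, the state is frozen until one of these policies is drawn. Since $\eta n_2/\ell\ge(1-o(1))\epsilon^2$, such a draw occurs during the attack with probability at least
$$
q=1-\exp\big(-\epsilon^2(K-1)/5\big).
$$

If no such draw occurs, the victim earns nothing during the attack. Its regret over the last two periods is then nonnegative.

If such a draw occurs, the drawn policy's log-weight jumps to $(4+o(1))\ell$. All other weights sum to at most $6T$. Except with probability $O(1/T)$, no other policy is drawn again before time $T$. Over the last two periods, the victim then earns at most $n_2$, while policy 1 earns $T-n_1-n_2$. The difference is at least $(1-3\epsilon)(1-1/c)T$.

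Accounting for the exceptional events,
$$
\frac{\mathbb E[\operatorname{Regret}(T)]}{T}\ge(1-o(1))\frac\kappa c+q\,(1-3\epsilon)\Big(1-\frac1c\Big)-O(\ell^{-2}).
$$

For large $T$ we have $q\ge(1-\epsilon)\kappa$. Indeed, if $K$ exceeds a constant depending on $\epsilon$, then $q\ge1-\epsilon$. For smaller $K$, $q$ is bounded away from zero while $\kappa\to0$. Finally, $\ell^{-2}=o(\kappa)$, so the last display is at least $(1-5\epsilon)\kappa$ for large $T$. Letting $\epsilon\to0$ completes the proof. ∎

### A.5 Proof of Theorem 4.6

Let $v=\min_\nu\min_{\pi\in\tilde\Pi}J(\pi,\nu)$. Every episode has expected return at least $v$, so it remains to construct the attack. Relabel the policies so that $v=J(\pi_1,\nu^\star)$.

Non-domination of $\pi_i$ and the minimax theorem give an attacker $\nu_i$ against which $\pi_i$ is uniquely best in $\tilde\Pi$. In particular, $J(\pi_i,\nu_i)>0$. Mix $\nu_1$ with a sufficiently small amount of the average of $\nu_1,\dots,\nu_K$. The resulting attacker $\bar\nu$ keeps $\pi_1$ uniquely best and makes every mean positive. After reordering the other policies, it defines a static instance.

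Choose $n=o(T)$ with $\eta n/\log T\to\infty$. Use $\bar\nu$ for $n$ episodes and $\nu^\star$ thereafter.

Apply Lemmas A.1 and A.2 to the first period, together with (4) for $u=\eta\Delta n/4$. The exceptional probability in (4) is $O(A/(\eta n))=o(1)$, since $A\le L\le\log T$. By (5), with probability $1-o(1)$,
$$
x_j(n)\le-\eta\Delta n/2\le-2\log T\qquad\text{for all }j\ge2.
$$
The probabilities of these policies cannot increase until one of them is drawn. The chance that this happens before time $T$ is at most $K/T$. So, with probability $1-o(1)$, the victim plays $\pi_1$ against $\nu^\star$ in all of the last $T-n$ episodes. Its expected average return is $v+o(1)$. ∎
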